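\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Dp}{\Delta_{\mathrm{pr}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}

\title{In which norms can a tree escape the curse of dimensionality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the normed spaces in which a shallow tree with hyperplane splits adapts to intrinsic dimension. On data of Assouad dimension $d\ge3$, depth $O(\log n)$ suffices for the minimax rate $n^{-2/(2+d)}$ in every norm. The sample size needed for a small constant risk is controlled, from above and below, by one linear embedding invariant of the norm. It is $2^{O(d)}$ in $\ell_p$ for $p\le2$, and $2^{\Theta(d^2)}$ for $p>2$. If only the covering dimension is $d$, the exponent of the rate depends on the permitted depth $t$, and we find it for every $\ell_p$. In $\ell_\infty$ the optimal risk is $\min\{n,tn^{2/d}\}^{-2/(2+d)}$, up to logarithms.
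\end{abstract}

\section{Introduction}
A Lipschitz function of $D$ variables cannot be learned from $n$ noisy examples at a rate better than $n^{-2/(2+D)}$ \cite{Sto82}. When the inputs have intrinsic dimension $d\ll D$, nearest neighbor regression replaces $D$ by $d$. It does so whatever norm measures distance, and it needs nothing more than a bound on covering numbers \cite{KP95}. Its drawback is that every prediction involves a search through the sample.

Kpotufe \cite{Kpo09a} asked whether a tree, which predicts after $O(\log n)$ linear comparisons, can be equally adaptive. He obtained the rate $n^{-2/(2+O(d\log d))}$, up to logarithms, under two assumptions that nearest neighbors do not need: the norm is Euclidean, and $d$ is the Assouad dimension, which constrains every neighborhood of the data. Both are real restrictions. Histograms, tables of normalized features and matrices are naturally compared in the $\ell_1$, $\ell_\infty$ and trace norms, and a bound on global covering numbers says little about individual neighborhoods.

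We show that either assumption can be dropped without losing the minimax exponent, but not both. We also identify what each norm costs in sample size. Fast prediction turns out to have a statistical price, which can be superpolynomial and which no amount of training time removes.

\subsection{Tree-based regression in a normed space}
A hyperplane tree sends a query $x$ to a leaf through tests $\psi(x)\le\tau$, with $\psi$ linear. We measure the \emph{cost} of a predictor by the number $t$ of linear functionals of $x$ that it consults. This covers axis-parallel and oblique trees, forests and boosted ensembles of total depth $t$, and neural networks that read their input through $t$ first-layer units. For the $\ell_p$ norms in high ambient dimension, our results give the following picture.

\begin{center}
\begin{tabular}{l|c|c}
 & Assouad dimension $d$: & covering dimension $d$:\\
 & samples for small constant risk & optimal risk at cost $t$,\\
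 & at polylogarithmic cost & up to logarithms\\\hline
$1\le p\le2$ & $2^{O(d)}$ & $n^{-2/(2+d)}$\\
$2<p\le\infty$, $\ \theta=\frac12-\frac1p$ & $2^{\Theta(d^2)}$ & $n^{-2/(2+d)}+(tn^{2/d})^{-1/(1+\theta d)}$
\end{tabular}
\end{center}

Nearest neighbors achieve the first row in every norm. In $\ell_\infty$, a predictor that matches their rate under covering dimension must consult about $n^{1-2/d}$ linear functionals.

For a general norm, the answer is given by the ratio between the diameter of a distribution and the diameter that linear functionals can detect. A small ratio yields hyperplanes that split the data well and tolerate small displacements of the query. A large ratio yields, by duality, a small random perturbation that hides the data from every shallow tree. That perturbation is high dimensional. However, a set of low Assouad dimension has room for more independent copies of it than the learner has examples.

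\subsection{Background and related work}
Random projection trees are due to Dasgupta and Freund \cite{DF08}. Their diameter bounds were developed in \cite{VKD09,DK10}, and their regression risk in \cite{Kpo09a,KD12}. O'Reilly and Tran \cite{OT21} prove minimax rates for random tessellation forests on data in a subspace, with constants that involve $D$. This literature is Euclidean. In general doubling metrics, the regressors of \cite{Kpo09b,GKK17} predict quickly for fixed $d$, using a number of distance computations exponential in $d$. We know of no earlier lower bound on regression risk under intrinsic dimension that applies to all shallow hyperplane trees and separates them from nearest neighbors.

The closest geometric results come from sketching. Stable projections sketch $\ell_p$ for $p\le2$ \cite{Ind06}, while $p>2$ requires large sketches \cite{BJKS04,ANPW13}. Andoni, Krauthgamer and Razenshteyn \cite{AKR15} proved that a norm has small sketches exactly when it embeds linearly in $L_q$ for $q<1$. Their theorem concerns the entire space and sketches that do not see the data. Our trees are fitted to the data and choose their functionals adaptively, so our invariant is a linear form of average distortion \cite{Rab08}, and our lower bound has a different proof. Nonlinear average distortion and nonlinear cuts underlie the search structures and sketches of \cite{Ind01,ANN18,KNT21,BBM25}. White and Zhang \cite{WZ26} study how many coordinates must be retained in $\ell_\infty$.

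Several of our tools are borrowed. Storing a denoised label at each sample point is the method of Xue and Kpotufe \cite{XK18}. Counting far pairs of candidates comes from Dasgupta's splitting index \cite{Das05}, and discounting contradicted candidates from noisy binary search \cite{Now11}. Other sources are named where they are used.

\section{Detailed overview of results}
Let $E=(\R^D,\norm{\cdot})$ be a normed space known to the learner. The letters $C,c$ denote positive absolute constants that may change between occurrences, unless a dependence is stated. Logarithms are in base $2$. In statements about regression, $n\ge2$ and $d\ge3$.

\subsection{Assouad and covering dimension}
Let $N(A,r)$ be the least number of sets of diameter at most $r$ that partition $A$. Fix $a=2^{12}$.

\begin{definition}
A set $\X\subset E$ has Assouad dimension at most $d$ if $N(A,r)\le(aR/r)^d$ whenever $A\subset\X$ has diameter at most $R$ and $0<r\le R$. It has covering dimension at most $d$ if its diameter is at most $1$ and $N(\X,r)\le(a/r)^d$ for $0<r\le1$.
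\end{definition}

\begin{remark}
Doubling dimension $d$, the notion used in \cite{Kpo09a}, implies Assouad dimension at most $d$ in this sense. So our upper bounds apply to it with the same exponent. Conversely, Assouad dimension at most $d$ implies doubling dimension at most $14d$.
\end{remark}

\subsection{Notions of diameter}
For a random linear functional $\phi$ on $E$, put $\rho_\phi(u)=\Ex|\phi(u)|^{1/2}$. This function is even and subadditive. Call $\phi$, and also $\rho_\phi$, \emph{admissible} if
\[
\rho_\phi(u)\le\norm{u}^{1/2}\qquad\text{for all }u\in E.
\]
Thus an admissible $\phi$ is a linear contraction from $E$ into $L_{1/2}$. Taking mixtures shows that the admissible functions $\rho$ form a convex set.

Throughout, $w$ is a finitely supported probability measure on $E$, and $w_A$ is $w$ conditioned on $A$. The points $Z,Z'$ have law $w$ and are independent unless we specify a coupling.

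\begin{definition}
The effective diameter $\Delta(w)$ is the least diameter of a set of $w$-mass at least $3/4$. The projected diameter is
\[
\Dp(w)=\sup_{\rho\text{ admissible}}\big(\Ex\,\rho(Z-Z')\big)^2 .
\]
For $S\subset E$, let $\kappa(S)$ be the least $K\ge1$ such that $\Delta(w)\le K\Dp(w)$ for all $w$ on $S$. The \emph{price} $\kappa_E(d)$ of the norm is the supremum of $\kappa(S)$ over sets of Assouad dimension at most $d$.
\end{definition}

We also use a simpler quantity that does not refer to dimension. Let $\chi_E(m)$ be the infimum of those $K$ such that any $m$ unit vectors $v_i$ have an admissible $\rho$ with $\rho(v_i)\ge K^{-1/2}$ for all $i$. In words, some linear contraction into $L_{1/2}$ shrinks none of them by more than a factor $K$.

\begin{proposition}[Price of a norm]\label{prop:price}
Let $d\ge1$.
\begin{enumerate}[(i)]
\item In $\ell_p^D$ with $1\le p\le2$, every set has $\kappa(S)\le48$.
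\item In every norm, $\kappa_E(d)\le\min\{48\sqrt D,\,2^{Cd}\}$.
\item In $\ell_p^D$ with $2<p\le\infty$ and $D\ge2^d$, we have $c2^{\theta d}\le\kappa_E(d)\le C2^{17\theta d}$, where $\theta=\frac12-\frac1p$.
\item In the trace norm on $k\times k$ matrices with $k\ge2^d$, we have $\kappa_E(d)\ge c2^{d/2}$.
\item If $m+1\le a^d$ then $\chi_E(m)\le\kappa_E(d)$. If $\chi_E(\lceil(CK)^{2d}\rceil)<K$ then $\kappa_E(d)\le CK$.
\end{enumerate}
\end{proposition}

\subsection{Regression setup}
We observe $n$ independent copies of $(X,Y)\in\X\times[0,1]$, and write $\Xs$ for the observed inputs. The set $\X$ has diameter at most $1$, and $f(x)=\Ex[Y\mid X=x]$ is $1$-Lipschitz on it. The excess risk of an estimate is $\norm{f_n-f}^2=\Ex_X(f_n(X)-f(X))^2$.

\begin{definition}
A predictor of cost $t\ge1$ is a hyperplane tree in which each leaf outputs a Borel function of some further linear functionals of $x$. At most $t$ functionals may appear on any path, counting those in its leaf.
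\end{definition}

Let $\Risk_{E,d}(n,t)$ be the minimax value of $\Ex\norm{f_n-f}^2$. The infimum is over all learners, possibly randomized, that return a predictor of cost $t$. The supremum is over all distributions as above with $\X$ of Assouad dimension at most $d$. Define $\Risk^{\rm cov}_{E,d}(n,t)\ge\Risk_{E,d}(n,t)$ in the same way with covering dimension.

\subsection{Choosing a good partition for regression}\label{sec:alg}
Our tree maps a query $x$ to a sample point $\hat x(x)$ and returns a value stored there. Call $w$ \emph{$r$-dispersed} if every set of diameter at most $r$ has mass at most $1/2$.

\begin{definition}\label{def:split}
A finite set $S$ is $(r,\delta,\gamma)$-splittable if every $r$-dispersed $w$ on $S$ has a random functional $\phi$ and threshold $\tau$ such that
\begin{align}
&\Ex\min\{w(\phi<\tau-1),\,w(\phi>\tau+1)\}\ge\gamma,\label{eq:s1}\\
&\Pr(|\phi(u)|>1)\le\gamma/12\quad\text{whenever }\norm{u}\le\delta.\label{eq:s2}
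\end{align}
\end{definition}

Given such splits for $\Xs$, we grow a tree for the scale $r$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Procedure} $\mathtt{coreTree}(\Xs,r)$. Each node carries weights $W(y)$, $y\in\Xs$, equal to $1$ at the root.
\begin{enumerate}
\item Let $\Psi=\sum W(y)W(y')$, over ordered pairs with $\norm{y-y'}>r$.
\item If $\Psi=0$ or the depth is $L=\lceil16\gamma^{-1}\ln n\rceil$, make a leaf and store a point of largest weight.
\item Otherwise let $w(y)=\Psi^{-1}W(y)\sum_{y':\norm{y-y'}>r}W(y')$, and draw a fresh split $(\phi,\tau)$ for $w$.
\item In the child $\{\phi\le\tau\}$, halve the weight of each $y$ with $\phi(y)>\tau+1$. In the child $\{\phi>\tau\}$, halve the weight of each $y$ with $\phi(y)<\tau-1$. Recurse on both children.
\end{enumerate}
\end{minipage}}
\end{center}

The measure in step 3 is $r$-dispersed, because a set of diameter at most $r$ contains at most one member of each pair counted by $\Psi$.

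Let $J=\lceil\log n\rceil$. For $1\le j\le J$, let $\hat x_j:E\to\Xs$ be the map computed by $\mathtt{coreTree}(\Xs,2^{-j})$, and let $\hat x_0\equiv X_1$. As in \cite{Kpo09a}, there are two ways to choose the scale.

\emph{Cross-validation.} Take $\hat x=\hat x_j$, where $j$ minimizes the average of $\norm{\hat x_j(X')-X'}^2$ over $n$ further unlabeled points $X'$. Splitting the original sample instead only changes constants. The depth is at most $L$.

\emph{Automatic stopping.} Compute $\hat x_1(x),\hat x_2(x),\dots$ in turn. At the first $j$ with $\norm{\hat x_j(x)-\hat x_{j-1}(x)}>3\cdot2^{-j}$, return $\hat x_{j-1}(x)$. If there is no such $j$, return $\hat x_J(x)$. This is a hyperplane tree of depth at most $JL$.

The labels enter only now. Let $r_k(x)$ be the distance from $x$ to its $k$th nearest sample point. For $y\in\Xs$, choose $k\le n$ to minimize $r_k(y)^2+1/k$, and let $\tilde f(y)$ be the mean label of the $k$ sample points nearest to $y$, with ties broken by index. The regressor is $f_n=\tilde f\circ\hat x$.

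\subsection{Main results}
\begin{theorem}\label{thm:upper}
Let $E$ be any normed space and let $\X$ have covering dimension at most $d$. Use the splits of lemma \ref{lem:kappasplit}, which do not require knowledge of $d$. Cross-validation gives a tree of depth at most $C\log n$ with
\[
\Ex\norm{f_n-f}^2\le C\kappa(\X)^2\,n^{-2/(2+d)}.
\]
Automatic stopping gives a tree of depth at most $C\log^2n$ with
\[
\Ex\norm{f_n-f}^2\le Cn^{-2/(2+d)}+C\kappa(\X)^2\,n^{-2/d}.
\]
If $\X$ has Assouad dimension at most $d$, then $\kappa(\X)\le\kappa_E(d)\le2^{Cd}$.
\end{theorem}

A term of the second kind is unavoidable in every norm.

\begin{theorem}\label{thm:lower}
Let $E$ be any normed space of dimension $D\ge C(d+\log n)$. For every $t\ge1$,
\[
\Risk_{E,d}(n,t)\ge c\,n^{-2/(2+d)}+\frac{c}{d^2}\min\Big\{1,\ \frac{\kappa_E(d/2)}{t^9}\,n^{-2/d}\Big\}.
\]
\end{theorem}

The two bounds involve different powers of the price, taken at $d$ and at $d/2$. They are close enough to give an equivalence.

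\begin{corollary}\label{cor:equiv}
For any family of finite-dimensional normed spaces, the following are equivalent. Implied constants depend only on the family.
\begin{enumerate}[(a)]
\item For all $d\ge3$ and $0<\eps<1/2$, hyperplane trees of depth $O(\log n)$ attain risk $\eps$ on all data of Assouad dimension at most $d$, for some $n\le(d/\eps)^{O(d)}$.
\item The same holds for predictors of cost $(\log 2n)^{O(1)}$.
\item $\kappa_E(d)\le d^{O(1)}$ for $d\ge3$.
\item $\chi_E(m)\le(\log m)^{O(1)}$ for $m\ge4$.
\end{enumerate}
\end{corollary}

In Euclidean space, $O(d\log d)$ levels reduce diameters by a constant factor \cite{DF08}. For general norms the right order is $d^2$, even when the distribution is known.

\begin{corollary}\label{cor:dsquare}
Let $2<p\le\infty$, $\theta=\frac12-\frac1p$ and $E=\ell_p^D$, where $D=\lceil2^d\rceil$ and $d$ is large enough in terms of $p$.
\begin{enumerate}[(a)]
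\item If $t\le2^{\theta d/18}$ and $n\le2^{\theta d^2/4}$, then $\Risk_{E,d}(n,t)\ge c$.
\item There is a distribution on a set of diameter at most $1$ and Assouad dimension at most $d$ for which every hyperplane tree $\hat x:E\to E$ of depth at most $\theta d^2/5$, constant on its leaves, has $\Ex\norm{\hat x(X)-X}^2\ge c$.
\end{enumerate}
In every norm, $2^{O(d^2)}$ samples and depth $O(d^2)$ bring both errors below any fixed positive constant.
\end{corollary}

Without the Assouad condition, the exponent itself changes.

\begin{theorem}\label{thm:cov}
Let $2<p\le\infty$, $\theta=\frac12-\frac1p$ and $E=\ell_p^D$ with $D\ge n$. Put
\[
\Gamma=n^{-2/(2+d)}+\big(t\,n^{2/d}\big)^{-1/(1+\theta d)}.
\]
There are $c,C$ depending only on $d$ and $p$ such that, for $C\log^2n\le t\le n$,
\[
c\,\Gamma/\log n\ \le\ \Risk^{\rm cov}_{E,d}(n,t)\ \le\ C\,\Gamma\log^4n.
\]
The upper bound with $\theta=1/2$ holds in every normed space.
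\end{theorem}

\subsection*{Analysis outline}
Section \ref{sec:prelim} reduces the risk to the distance between $X$ and $\hat x(X)$, and analyzes one core tree. Section \ref{sec:risk} treats the two options and proves the upper bounds, given the splits. Section \ref{sec:splits} constructs the splits and proves proposition \ref{prop:price}. Section \ref{sec:lower} proves the lower bounds and the corollaries.

\section{Proof preliminaries: risk bound for a fixed tree}\label{sec:prelim}
In this section and the next, $\X$ has covering dimension at most $d$.

\begin{lemma}[Neighbor distances]\label{lem:nn}
For $k\le n$ and $r>0$, we have $\Pr(r_k(X)>r)\le(a/r)^dk/n$. Consequently $\Ex\,r_k(X)^2\le3a^2(k/n)^{2/d}$.
\end{lemma}
\begin{proof}
We may assume $r\le1$. Partition $\X$ into $N\le(a/r)^d$ sets of diameter at most $r$. Of the $n+1$ exchangeable points $X,X_1,\dots,X_n$, at most $Nk$ lie in a part that holds $k$ or fewer of them. If $r_k(X)>r$, then $X$ is such a point. This proves the tail bound. For the mean, put $r_0=a(k/n)^{1/d}$ and use $\int_0^\infty2r\min\{1,(r_0/r)^d\}\,dr=r_0^2\,d/(d-2)$.
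\end{proof}

\begin{lemma}[Excess risk]\label{lem:risk}
If $\hat x:E\to\Xs$ is built without the labels, then
\[
\Ex\norm{f_n-f}^2\le Cn^{-2/(2+d)}+C\,\Ex\norm{\hat x(X)-X}^2.
\]
\end{lemma}
\begin{proof}
Condition on $\Xs$, $\hat x$ and $X$, and put $y=\hat x(X)$. An average over $k$ neighbors of $y$ has bias at most $r_k(y)$ and variance at most $1/k$. By the definition of $\tilde f$, its mean squared error at $y$ is therefore at most $r_k(y)^2+1/k$ for every $k$. Moreover $r_k(y)\le r_k(X)+\norm{y-X}$ and $|f(y)-f(X)|\le\norm{y-X}$. Take $k=\lceil n^{2/(2+d)}\rceil$ and apply lemma \ref{lem:nn}.
\end{proof}

\begin{lemma}[One core tree]\label{lem:core}
Suppose $\Xs$ is $(r,\delta,\gamma)$-splittable. Fix $x\in E$ and $y^*\in\Xs$ with $\norm{x-y^*}\le\delta$. With probability at least $1-n^{-2}$, $\mathtt{coreTree}(\Xs,r)$ maps $x$ to a point within $r$ of $y^*$.
\end{lemma}
\begin{proof}
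Follow $V=\Psi/W(y^*)^2$ along the path of $x$. At the root, $V\le n^2$. Let $H$ be the set whose weights are halved in a given step. Every pair with first member in $H$ loses at least half its weight, so $\Psi$ is multiplied by at most $1-w(H)/2$. Hence $V$ is multiplied by at most
\[
1-w(H)/2+3\cdot\mathbf 1\{y^*\in H\}.
\]
Whichever child $x$ enters, $w(H)$ is at least the minimum in \eqref{eq:s1}. Also, $y^*\in H$ implies $|\phi(x-y^*)|>1$. So the factor has conditional expectation at most $1-\gamma/2+\gamma/4$. A path that ends early has $V=0$. At the leaf we thus have $\Ex V\le n^2e^{-\gamma L/4}\le n^{-2}$. If a point of largest weight is farther than $r$ from $y^*$, then $V\ge1$. Markov's inequality concludes the proof.
\end{proof}

\section{Risk of the final regressor}\label{sec:risk}
Write $\kappa=\kappa(\X)\ge\kappa(\Xs)$. By lemma \ref{lem:kappasplit} below, $\Xs$ is $(2^{-j},\delta_j,1/80)$-splittable with $\delta_j=c_0 2^{-j}/\kappa$, for an absolute $c_0\le1$. In particular $L\le C\log n$.

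\subsection{Risk bound for the cross-validation option}
\begin{lemma}\label{lem:cv}
Cross-validation gives $\Ex\norm{\hat x(X)-X}^2\le C\kappa^2n^{-2/(2+d)}$.
\end{lemma}
\begin{proof}
Let $Q_j=\Ex_X\norm{\hat x_j(X)-X}^2\le1$. For $j\ge1$, lemmas \ref{lem:nn} and \ref{lem:core} give
\[
\Ex Q_j\le4\cdot4^{-j}+(a/\delta_j)^d/n+n^{-2}.
\]
Put $r=(a\kappa/c_0)n^{-1/(2+d)}\ge1/n$. If $r>1/2$, take $j=0$. Otherwise take $j\in\{1,\dots,J\}$ with $r\le2^{-j}<2r$. In both cases $\Ex Q_j\le Cr^2$.

Now fix the trees, and let $\hat Q_j$ be the validation averages. A variable $\xi\in[0,1]$ satisfies $\Ex e^{-\xi}\le e^{-\Ex\xi/2}$, so $\Ex\exp(n(Q_j/2-\hat Q_j))\le1$. By Jensen's inequality, $\Ex\max_j(Q_j/2-\hat Q_j)\le\ln(J+1)/n$. The selected tree therefore has expected error at most $2\min_jQ_j+2\ln(J+1)/n$.
\end{proof}

\subsection{Risk bound for the automatic stopping option}
\begin{lemma}\label{lem:as}
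Suppose $\Xs$ is $(2^{-j},\delta_j,\gamma)$-splittable for $1\le j\le J$, where $\delta_j\le2^{-j}$ is any decreasing sequence. For $x\in\X$, let $j(x)$ be the largest $j\le J$ with $r_1(x)\le\delta_j$, or $0$ if there is none. Over the randomness of the splits, automatic stopping gives
\[
\Ex\norm{\hat x(x)-x}^2\le25\cdot4^{-j(x)}+1/n.
\]
\end{lemma}
\begin{proof}
Let $y^*$ be a nearest sample point, so $\norm{x-y^*}\le2^{-j(x)}$. By lemma \ref{lem:core}, with probability at least $1-1/n$ we have $\norm{\hat x_j(x)-y^*}\le2^{-j}$ for all $j\le j(x)$. On this event the first $j(x)$ steps are accepted. Later accepted steps move the answer by at most $3\cdot2^{-j(x)}$ in total. Off this event the error is at most $1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
The first bound follows from lemmas \ref{lem:risk} and \ref{lem:cv}. For the second, our choice of $\delta_j$ gives $2^{-j(x)}\le\max\{1/n,\,2\kappa r_1(x)/c_0\}$. Apply lemmas \ref{lem:as}, \ref{lem:nn} and \ref{lem:risk}. The last sentence of the theorem is proposition \ref{prop:price}(ii).
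\end{proof}

\begin{proof}[Proof of the upper bound in theorem \ref{thm:cov}]
Constants here depend on $d$ and $p$. Use the splits of lemma \ref{lem:covsplit} below at $r=2^{-j}$, with $m=\lfloor(4a2^j)^d\rfloor$ and $s=\lfloor t/(C\log^2n)\rfloor\ge1$. Then $JL\le t$, and the resulting decreasing sequence satisfies
\[
\delta_j\ge c\min\{2^{-j},\sqrt s\,2^{-j(1+\theta d)}\}/\log n.
\]
Either $j(x)=J$ or $r_1(x)>\delta_{j(x)+1}$. Therefore
\[
4^{-j(x)}\le n^{-2}+C\log^2n\,\Big(r_1(x)^2+\big(r_1(x)^2/s\big)^{1/(1+\theta d)}\Big).
\]
Take expectations using Jensen's inequality and lemma \ref{lem:nn}, and then apply lemmas \ref{lem:as} and \ref{lem:risk}.
\end{proof}

\section{Core splits and the price of a norm}\label{sec:splits}
\subsection{Splits from projected diameters}
To verify \eqref{eq:s1}, it suffices to find a coupling $(Z,Z')$ of $w$ with itself, independent of $\phi$, such that
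\begin{equation}\label{eq:s3}
\Pr(|\phi(Z-Z')|>2)\ge4\gamma.
\end{equation}
Indeed, fix $\phi$ and let $q$ be the conditional probability of this event. Let $\tau$ be a median of $\phi(Z+Z')/2$ given the event. With probability at least $q/2$, one of $\phi(Z),\phi(Z')$ exceeds $\tau+1$. Thus $w(\phi>\tau+1)\ge q/4$, and likewise $w(\phi<\tau-1)\ge q/4$.

\begin{lemma}\label{lem:kappasplit}
Every finite $S\subset E$ is $(r,\,c_0r/\kappa(S),\,1/80)$-splittable for all $r>0$.
\end{lemma}
\begin{proof}
Let $w$ be $r$-dispersed, and put $b=(r/\kappa(S))^{1/2}$. The definition of $\kappa$ controls only the mean of $\rho(Z-Z')$. We first find a $\rho$ that is large on a constant fraction of pairs.

Let $\mathcal A$ be the family of sets $A\subset S$ with $w(A)\ge0.9$, and let
\[
P(\rho,A)=\Ex\big[\mathbf 1_A(Z)\mathbf 1_A(Z')\rho(Z-Z')\big].
\]
Given a distribution $\pi$ on $\mathcal A$, let $G=\{y:\pi(y\in A)\ge2/3\}$. Markov's inequality gives $w(G)\ge0.7$. So a set of diameter at most $r$ has $w_G$-mass at most $5/7<3/4$. It follows that $\Delta(w_G)>r$ and $\Dp(w_G)\ge b^2$. Any two points of $G$ both lie in $A$ with $\pi$-probability at least $1/3$. Hence
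\[
\sup_\rho\Ex_{A\sim\pi}P(\rho,A)\ge0.49\,b/3>b/7.
\]
By the minimax theorem, one admissible $\rho=\rho_{\phi_0}$ has $P(\rho,A)\ge b/7$ for all $A\in\mathcal A$. For each $y$, subadditivity shows that $\{y':\rho(y-y')<b/14\}$ cannot belong to $\mathcal A$. Thus $\Pr(\rho(Z-Z')\ge b/14)\ge0.1$.

Next we pass to a stable functional, as in \cite{Ind06}. Let $\Theta$ have characteristic function $\exp(-|s|^{1/2})$, and take independent copies $\Theta_i$ of $\Theta$ and $\phi_i$ of $\phi_0$. The characteristic function of $N^{-2}\sum_{i=1}^N\Theta_i\phi_i$ at $u$ is $(\Ex\exp(-|\phi_0(u)|^{1/2}/N))^N$. It converges to the continuous function $e^{-\rho(u)}$. So there is a random functional $\phi^*$ such that $\phi^*(u)$ has the law of $\rho(u)^2\Theta$ for every $u$.

Take $\phi=C\phi^*/b^2$, with $C$ chosen so that $\Pr(C|\Theta|>392)\ge1/2$. Then \eqref{eq:s3} holds with $4\gamma=1/20$. If $\norm{u}\le c_0b^2$, then $\Pr(|\phi(u)|>1)\le\Pr(Cc_0|\Theta|>1)$. This gives \eqref{eq:s2} when $c_0$ is small.
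\end{proof}

\subsection{Splits from covering numbers}
\begin{lemma}[Few directions]\label{lem:match}
Suppose every set of diameter at most $r$ has $w$-mass at most $1-q$, where $q>0$, and $N(\operatorname{supp}w,r/4)\le m$. Then there are vectors $v_1,\dots,v_m$ of norm greater than $r$ and a coupling $(Z,Z')$ such that, with probability at least $q$, one of $\pm(Z-Z')$ is within $r/2$ of some $v_e$.
\end{lemma}
\begin{proof}
Partition the support into at most $m$ parts of diameter at most $r/4$, and give each part a budget equal to its mass. Suppose two parts with positive budgets contain points $z,z'$ more than $r$ apart. Record $z-z'$, and subtract the smaller budget $\alpha$ from both. Let the coupling choose each ordering of these two parts with probability $\alpha$, drawing points from $w$ conditioned on the parts. Repeat as long as possible.

Each step exhausts a part, so at most $m$ vectors are recorded; repeat some if there are fewer. At the end, the parts with positive budget have a union of diameter at most $r$. The remaining budget is thus at most $1-q$, and we spend it on $Z=Z'$.
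\end{proof}

Let $\psi_e$ be a functional of norm $1$ with $\psi_e(v_e)=\norm{v_e}$. On the event of the lemma, $\max_e|\psi_e(Z-Z')|>r/2$.

\begin{lemma}\label{lem:covsplit}
Let $S$ be finite with $N(S,r/4)\le m$, and let $s\ge1$ be an integer. Take $\theta=1/2$ for an arbitrary norm, or $\theta=\frac12-\frac1p$ for $\ell_p$ with $2<p<\infty$. Then $S$ is $(r,\delta,c/s)$-splittable with
\[
\delta=\frac{c\,r}{(1+m^\theta/\sqrt s)\log2s}.
\]
In the second case, $c$ depends on $p$.
\end{lemma}
\begin{proof}
Scale so that $r=1$, and apply lemma \ref{lem:match} with $q=1/2$.

\emph{Arbitrary norm.} Divide the indices $e$ into $s$ groups of size at most $\lceil m/s\rceil$. Choose a group uniformly, and let $\phi=8\sum g_e\psi_e$ over that group, with independent standard Gaussians $g_e$. With probability at least $1/(2s)$, the conditional standard deviation of $\phi(Z-Z')$ is at least $4$. This gives \eqref{eq:s3}. For $\norm{u}\le\delta$, the conditional variance of $\phi(u)$ is at most $64c^2/\log^22s$. The Gaussian tail bound gives \eqref{eq:s2} for small $c$.

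\emph{The space $\ell_p$.} We use a form of precision sampling \cite{AKO11}. Put $\bar v_e=v_e/\norm{v_e}$ and $q_i=\max_e|\bar v_e(i)|^p$, so that $q_i\le1$ and $\sum_iq_i\le m$. Let $\phi(x)=\sum_i\xi_ix_i$, where the $\xi_i$ are independent and symmetric with
\[
\Pr(|\xi_i|>\lambda)=s^{-1}\min\{q_i,\lambda^{-p}\}\qquad(\lambda>0).
\]
Suppose $\norm{y-v_e}\le1/2$. Coordinatewise, $\min\{|\bar v_e|,|y|\}+|y-v_e|\ge|\bar v_e|$, so the minimum has norm at least $1/2$. Hence $\sum_i\Pr(|\xi_iy_i|>2)\ge4^{-p}/s$. By independence, some term exceeds $2$ in absolute value with probability at least $4^{-p}/(2s)$. By symmetry, $|\phi(y)|>2$ with at least half that probability. This gives \eqref{eq:s3}.

Now let $\norm{u}\le\delta$ and $b=\sqrt c/\log2s$. The probability that some $|\xi_iu_i|$ exceeds $b$ is at most $(\delta/b)^p/s\le c^{p/2}/s$. By H\"older's inequality,
\[
\sum_iu_i^2\,\Ex\xi_i^2=\frac{p}{(p-2)s}\sum_iu_i^2q_i^{1-2/p}\le\frac{p\,\delta^2m^{2\theta}}{(p-2)s}\le\frac b2
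\]
for small $c$. By Bernstein's inequality, the sum of the terms of size at most $b$ exceeds $1$ in absolute value with probability at most $2e^{-1/(2b)}$. Since $p>2$, both probabilities are at most $c/(24s)$ when $c$ is small.
\end{proof}

\subsection{Worst case prices}
Call $w$ \emph{spread} if its support has diameter $R>0$ and every set of diameter at most $R/8$ has mass at most $7/8$. In that case $\Pr(\norm{Z-Z'}>R/16)\ge1/8$.

\begin{lemma}[Localization]\label{lem:local}
If $\Delta(w)>0$, there is a spread measure $w'$ on the support of $w$, with support diameter $R$, such that $\Dp(w')/R\le C\Dp(w)/\Delta(w)$.
\end{lemma}
\begin{proof}
Scale so that $\Delta(w)=1$. Choose a subset $A_0$ of the support with diameter $1$ and mass at least $3/4$, and a point $z_0\in A_0$.

If the ball $B=B(z_0,2)$ has mass at least $6/7$, take $w'=w_B\le\frac76w$. Then $1\le R\le4$, and a set of diameter at most $R/8<1$ has $w'$-mass at most $\frac76\cdot\frac34=\frac78$. Also $\Dp(w')\le(7/6)^4\Dp(w)$.

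Otherwise the shells $A_j=\{2^j<\norm{z-z_0}\le2^{j+1}\}$, $j\ge1$, have total mass above $1/7$. So $w(A_j)\ge2^{-j/2}/17$ for some $j$. Take $w'=(w_{A_0}+w_{A_j})/2$. Here $2^j\le R\le2^{j+2}$, and the two sets are more than $2^{j-1}\ge R/8$ apart, so $w'$ is spread. The measure $w'\otimes w_{A_0}$ has density at most $C2^{j/2}$ with respect to $w\otimes w$. By subadditivity, every admissible $\rho$ satisfies
\[
\Ex_{w'\otimes w'}\,\rho(Z-Z')\le2\,\Ex_{w'\otimes w_{A_0}}\,\rho(Z-Z')\le C2^{j/2}\Dp(w)^{1/2}.
\]
Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:price}]
\emph{Global embeddings.} Suppose an admissible $\rho$ has $\rho(u)^2\ge\norm{u}/K$ for all $u$. If $\Delta(w)>0$, then $\Pr(\norm{Z-Z'}>\Delta(w)/3)\ge1/4$. Hence $\kappa(S)\le48K$ for every $S$. In $\ell_p$ with $p\le2$, a functional with suitably scaled independent $p$-stable coordinates has $K=1$. John's theorem then gives $K\le\sqrt D$ in every norm.

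\emph{Upper bounds in (ii) and (iii).} By lemma \ref{lem:local}, it suffices to bound $\Dp(w)$ from below when $w$ is spread, with support of diameter $1$ and Assouad dimension at most $d$. Apply lemma \ref{lem:match} with $r=q=1/8$ and $m=\lfloor2^{17d}\rfloor$, and let $F$ be the span of the $\psi_e$.

There is a Euclidean norm $|\cdot|$ on $F$ with $m^{-\theta}\norm{\psi}_*\le|\psi|\le\norm{\psi}_*$. For $\theta=1/2$ this is John's theorem. For $\ell_p$ it follows from Lewis's theorem \cite{Lew78}: an $m$-dimensional subspace of $L_{p'}$, $1<p'<\infty$, has Banach--Mazur distance at most $m^{|1/2-1/p'|}$ from Euclidean space.

Let $\phi$ be $m^{-\theta}$ times a standard Gaussian vector of $(F,|\cdot|)$. The standard deviation of $\phi(u)$ lies between $m^{-\theta}\max_e|\psi_e(u)|$ and $\norm{u}$. So $\phi$ is admissible, and $\Ex\rho_\phi(Z-Z')\ge cm^{-\theta/2}$ under the coupling. Inserting an independent third point shows that the mean for independent $Z,Z'$ is at least half as large. Thus $\Dp(w)\ge cm^{-\theta}$.

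\emph{Lower bounds.} Let $\pi$ be a distribution on $m$ unit vectors, and let $w$ put mass $1/2$ at the origin and distribute the rest according to $\pi$. Then
\begin{equation}\label{eq:star}
\Delta(w)\ge1,\qquad\Dp(w)\le\sup_\rho\big(\Ex_{v\sim\pi}\,\rho(v)\big)^2,
\end{equation}
because $\Ex\rho(Z-Z')\le2\Ex\rho(Z)$. If $m+1\le a^d$, the support has Assouad dimension at most $d$. The minimax theorem now gives the first part of (v).

For (iii), let $\pi$ be uniform on $e_1,\dots,e_m$ with $m=\lceil2^d\rceil$. Let $\sigma$ be a random sign vector on these coordinates. For admissible $\phi$, Khintchine's inequality gives
\[
m^{1/(2p)}\ge\Ex|\phi(\sigma)|^{1/2}\ge c\,\Ex\Big(\sum_i\phi(e_i)^2\Big)^{1/4}\ge c\,m^{1/4}\,\Ex_\pi\rho_\phi(v).
\]
So $\Dp(w)\le Cm^{-\theta}$.

Part (iv) is a version, with few vectors, of an estimate of Pisier \cite{Pis78}. Pass to a block of size $k=2^{\lfloor d\rfloor}$. Tensor products of the four real Pauli matrices give $k^2$ orthogonal matrices $P$ that are mutually orthogonal in the Frobenius inner product. Let $\pi$ be uniform on the unit vectors $P/k$. For any matrix $\Phi$, we have $\Ex_\pi\langle\Phi,v\rangle^2=\norm{\Phi}_F^2/k^3$. For independent sign vectors $\sigma,\sigma'$, the unit vector $u=\sigma\sigma'^{\top}/k$ has $\Ex\langle\Phi,u\rangle^2=\norm{\Phi}_F^2/k^2$. All moments of a Rademacher chaos of degree two are comparable, so
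\[
\Ex_\pi|\langle\Phi,v\rangle|^{1/2}\le Ck^{-1/4}\,\Ex|\langle\Phi,u\rangle|^{1/2}.
\]
By \eqref{eq:star}, $\Dp(w)\le Ck^{-1/2}$.

\emph{Second part of (v).} Let $w$ be spread with support diameter $1$, as before. Partition its support into at most $(aK/c)^d$ sets of diameter at most $c/K$, and choose a point in each. Apply the hypothesis to the normalized differences of these points. If $\norm{z-z'}>1/16$ and $c$ is small, the resulting $\rho$ satisfies
\[
\rho(z-z')\ge(32K)^{-1/2}-2(c/K)^{1/2}\ge(128K)^{-1/2}.
\]
Hence $\Dp(w)\ge1/(CK)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Say that a function $g$ is \emph{$\eps$-varying} under $w$ if $w(|g-b|<\eps)\le29/30$ for every $b\in\R$.

\subsection{Hiding a measure from all shallow trees}
The next statement is the converse of lemma \ref{lem:kappasplit}, and is the main step.

\begin{proposition}[Masking]\label{prop:mask}
Let $g$ be $\eps$-varying under $w$ for some $\eps>0$, and let $t\ge1$. There is a random vector $U$, independent of $Z$, with $\norm{U}\le C_1t^9\Dp(w)$, such that every predictor $h$ of cost $t$ satisfies
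\[
\Pr\big(|h(Z+U)-g(Z)|\ge\eps\big)\ge10^{-3}.
\]
Here $C_1$ is an absolute constant.
\end{proposition}

The perturbation will be a mixture of Gaussians, so we begin with a nondegenerate centered Gaussian $U$. Let $\sigma(\psi)^2=\Ex\psi(U)^2$. For a subspace $F$ of functionals, put
\[
|v|_F=\sup\{|\psi(v)|:\psi\in F,\ \sigma(\psi)\le1\}.
\]
For a node $A$ of $h$, let $F_A$ be the span of the functionals on the path from the root, including those at $A$. Its dimension is at most $t$.

\begin{lemma}[Gaussian masking]\label{lem:gauss}
Let $\eta=1/(60t)$ and $\beta=c/\sqrt t$, with $c$ small. Suppose every node $A$ has a set $G_A$ with $w(G_A)\ge1-\eta$ and $|z-z'|_{F_A}\le\beta$ for all $z,z'\in G_A$. If $g$ is $\eps$-varying, then $\Pr(|h(Z+U)-g(Z)|\ge\eps)\ge1/400$.
\end{lemma}
\begin{proof}
Let $P_z$ be the law of $z+U$, and $P$ the law of $Z+U$. Take $z,z'\in G_A$, and restrict $P_z$ and $P_{z'}$ to the events determined by $F_A$. Under $P_z$, the log-likelihood ratio is Gaussian with variance $v=|z-z'|_{F_A}^2\le\beta^2$ and mean $v/2$. For small $c$, it exceeds $\ln2$ with probability at most $\zeta=2^{-t}/1000$. So every such event $B$ satisfies
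\begin{equation}\label{eq:shift}
P_z(B)\le2P_{z'}(B)+\zeta.
\end{equation}

The leaf reached depends on $Z$, so we must check that $Z$ usually lies in the set attached to that leaf. Let $A$ be a node with parent $A'$. The event of reaching $A$ is determined by $F_{A'}$. Averaging \eqref{eq:shift} over $z'\in G_{A'}$ gives $P_z(A)\le4P(A)+\zeta$ for $z\in G_{A'}$. Therefore
\[
\Pr\big(Z+U\text{ reaches }A,\ Z\in G_{A'}\setminus G_A\big)\le\eta\,(4P(A)+\zeta).
\]
There are at most $2^{t+1}$ nonroot nodes, and their $P$-masses sum to at most $t$. Adding $\eta$ for the root, we find that $Z$ lies outside the set of its leaf with probability at most $\eta(4t+2)\le0.1$.

Fix $z_A\in G_A$ for each leaf $A$. By \eqref{eq:shift},
\[
0.9\le\sum_{A\text{ leaf}}\ \sum_{z\in G_A}w(z)P_z(A)\le\sum_{A\text{ leaf}}\big(2P_{z_A}(A)+\zeta\big).
\]
Thus $\sum_AP_{z_A}(A)\ge0.4$. For each real $b$, the points $z\in G_A$ with $|b-g(z)|\ge\eps$ have mass at least $1/30-\eta\ge1/60$. Using \eqref{eq:shift} once more, the error probability is at least
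\[
\sum_{A\text{ leaf}}\ \sum_{z\in G_A}\frac{w(z)}2\Big(P_{z_A}\big(A\cap\{|h-g(z)|\ge\eps\}\big)-\zeta\Big)\ \ge\ \frac{0.4}{120}-\frac1{2000}\ >\ \frac1{400}.\qedhere
\]
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
Suppose $w$ is not a point mass. There are finitely many unit vectors $u_j$ spanning $E$, and positive weights $\nu_j$ summing to $1$, such that every functional $\psi$ satisfies
\[
\Ex|\psi(Z-Z')|^{1/2}\le3\,\Dp(w)^{1/2}\,b(\psi),\qquad\text{where }b(\psi)=\sum_j\nu_j|\psi(u_j)|^{1/2}.
\]
\end{lemma}
\begin{proof}
Note that $\Dp(w)>0$. Consider the functions $u\mapsto|\psi(u)|^{1/2}$ on the unit sphere, for those $\psi$ with $\Ex|\psi(Z-Z')|^{1/2}=\Dp(w)^{1/2}$. Each member of their convex hull is $\rho_\phi$ for some $\phi$ with $\Ex\rho_\phi(Z-Z')=\Dp(w)^{1/2}$. Its maximum is at least $1$, since otherwise a larger multiple of $\phi$ would be admissible, contradicting the definition of $\Dp(w)$.

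Separate this hull from the open convex set of continuous functions with maximum below $1$. We obtain a probability measure $\nu$ on the sphere under which every member of the hull has integral at least $1$. By homogeneity, the desired inequality holds with $\int|\psi|^{1/2}d\nu$ in place of $3b(\psi)$.

Average $\nu$ with the uniform measure on a basis of unit vectors, which costs a factor $2$. The integral is now bounded away from zero on functionals of norm $1$. So moving $\nu$ to a sufficiently fine finite net containing the basis costs at most another factor $3/2$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:mask}]
Since $g$ is $\eps$-varying, $w$ is not a point mass. Take $u_j,\nu_j,b$ from lemma \ref{lem:dual}. Let $\xi_j$ be standard exponentials and $g_j$ standard Gaussians, all independent. Set
\[
U=\lambda\sum_j(\nu_j/\xi_j)^2g_ju_j,\qquad\lambda=C't^9\Dp(w),
\]
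where $C'$ is a large constant. Exponential scalings are used in a related way for subspace embeddings in \cite{WZ13}.

\emph{The perturbation is small.} We have $\Ex\min\{1,\alpha^2/\xi_j^2\}\le2\alpha$ for $\alpha\ge0$. Hence, for $s>0$,
\begin{equation}\label{eq:tail}
\Pr(\norm{U}>s\lambda)\le\sum_j\Ex\min\Big\{1,\frac{\nu_j^2|g_j|}{s\,\xi_j^2}\Big\}\le\frac2{\sqrt s}.
\end{equation}

\emph{It is large on any fixed subspace.} Given $\xi$, the vector $U$ is a nondegenerate Gaussian, and
\[
\sigma(\psi)\ge\lambda M(\psi)^2,\qquad\text{where }M(\psi)=\max_j\nu_j|\psi(u_j)|^{1/2}/\xi_j.
\]
Both $M$ and $b$ are subadditive and homogeneous of degree $1/2$. For fixed $\psi\ne0$, the ratio $b(\psi)/M(\psi)$ is a standard exponential.

Fix $F$ of dimension $1\le k\le t$. Choose $\psi_1,\dots,\psi_k$ in the compact set $F\cap\{b\le1\}$ to maximize the absolute determinant. Then $b(\psi_i)=1$, and by Cramer's rule every member of this set has coefficients in $[-1,1]$ in this basis.

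Put $B=t2^{t+3}$, $T=Ct^2$ and $\alpha=(2TtB)^{-2}$. Except with probability $2^{-t-3}$, all $M(\psi_i)$ are at most $B$. Divide $[-1,1]^k$ into at most $(3/\alpha)^t$ cubes of side at most $\alpha$, and choose a point of $\{b=1\}$ in each cube that meets this set. The probability that some chosen point has $M<1/T$ is at most $(3/\alpha)^te^{-T}$, which is at most $2^{-t-3}$ when $C$ is large.

Outside these two events, any $\psi\in F$ with $b(\psi)=1$ has a chosen point $\psi'$ with $M(\psi-\psi')\le t\sqrt\alpha B=1/(2T)$. So with probability at least $1-2^{-t-2}$,
\begin{equation}\label{eq:unif}
M(\psi)\ge b(\psi)/(2T)\qquad\text{for all }\psi\in F.
\end{equation}

\emph{Conclusion.} When \eqref{eq:unif} holds, $|v|_F^{1/2}\le2T\lambda^{-1/2}\sum_i|\psi_i(v)|^{1/2}$ for all $v$. By lemma \ref{lem:dual}, for large $C'$,
\[
\Ex_{Z,Z'}|Z-Z'|_F^{1/2}\le6Tt\big(\Dp(w)/\lambda\big)^{1/2}\le\eta\,(\beta/2)^{1/2}.
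\]
The same bound holds with $Z'$ replaced by some fixed $z_F$. By Markov's inequality, the set $\{z:|z-z_F|_F\le\beta/2\}$ has mass at least $1-\eta$. For $F=\{0\}$ this is trivial.

The predictor $h$ has at most $2^{t+1}$ nodes. With probability at least $1/2$ over $\xi$, \eqref{eq:unif} therefore holds for every $F_A$, and lemma \ref{lem:gauss} applies. The error probability is thus at least $1/800$. Finally, replace $U$ by $0$ when $\norm{U}>8000^2\lambda$. By \eqref{eq:tail}, this lowers the error probability by at most $1/4000$.
\end{proof}

\subsection{Placing the perturbation in a set of low dimension}
A learner gains little from the finiteness of a list of perturbations if most of the list is absent from its sample.

\begin{lemma}[Unseen perturbations]\label{lem:fresh}
Let $(I,V,G)$ be a random triple with finitely many values, where $V\in E$, $G\in\R$, and each value of the index $I$ has probability at most $q/(2n)$. Let $U$ be an independent vector such that $\Pr(|h(V+U)-G|\ge\eps)\ge q$ for all $h$ of cost $t$.

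Draw an independent copy $U_i$ of $U$ for each index. Given these copies, let $X=V+U_I$, and let $Y$ be a fixed function of $(V,G,U_I)$ with $|Y-G|\le\eps/2$. Then for every learner of cost $t$, some realization of the $U_i$ gives $\Ex(f_n(X)-Y)^2\ge q\eps^2/8$.
\end{lemma}
\begin{proof}
Average over the $U_i$. The index of the test point occurs among the training indices with probability at most $q/2$. On that event, replace its perturbation by a new copy of $U$. The resulting perturbation has the law of $U$, and is independent of $f_n$ and of the test triple. Before the replacement we therefore have $\Pr(|f_n(X)-G|\ge\eps)\ge q/2$, which implies the claim.
\end{proof}

In our applications $Y=f(X)$, so the quantity in the lemma is the excess risk. To keep the Assouad dimension small, we attach each perturbation to a different translate of the support of $w$.

\begin{lemma}[Translates]\label{lem:tags}
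Let $0\le j_0\le H$ be integers with $H\ge1$, and suppose $D\ge CdH$. Let $S$ have diameter at most $R=2^{-j_0}$ and Assouad dimension at most $d/2$. Put $\mu_j=\frac d2(j+\min\{j,j_0\})$ and $\delta=2^{-H}/16$.

There are $2^{\lfloor\mu_H\rfloor}$ vectors $\tau_\omega$ with the following properties. For any vectors $u_\omega$ of norm at most $\delta$, the set
\[
\X=\bigcup_\omega\,(S+\tau_\omega+u_\omega)
\]
has diameter at most $3$ and Assouad dimension at most $d$. Moreover, points $x=z+\tau_\omega+u_\omega$ and $x'=z'+\tau_{\omega'}+u_{\omega'}$ satisfy $\norm{z-z'}\le17\norm{x-x'}$, and $\norm{x-x'}\ge2^{-H-2}$ if $\omega\ne\omega'$.
\end{lemma}
\begin{proof}
Take a rooted tree of height $H$ with $2^{\lfloor\mu_j\rfloor}$ nodes at level $j$, in which all nodes on a level have equally many children. Give each node an independent uniform point of the unit ball. For a leaf $\omega$, let $\tau_\omega=\sum_{j=1}^H2^{-j}V_j(\omega)$, where $V_j(\omega)$ is the point of its ancestor at level $j$.

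Let $S_0$ be a $\delta$-net of $S$ of size at most $(aR/\delta)^{d/2}$. Suppose the ancestors of $\omega,\omega'$ first differ at level $j$, and let $z,z'\in S_0$. Conditioning on everything except $V_j(\omega)$ and comparing volumes gives
\[
\Pr\big(\norm{z+\tau_\omega-z'-\tau_{\omega'}}\le2^{-j-1}\big)\le2^{-D}.
\]
There are $2^{O(dH)}$ such events, so we can fix an outcome in which none occurs. For all $z,z'\in S$ we then have
\begin{equation}\label{eq:sep}
\norm{x-x'}\ge2^{-j-1}-4\delta\ge2^{-j-2},\qquad\norm{\tau_\omega+u_\omega-\tau_{\omega'}-u_{\omega'}}\le4\cdot2^{-j}.
\end{equation}
These inequalities give all the claims except the one about dimension.

Let $A\subset\X$ have diameter at most $\alpha$, let $0<\alpha'\le\alpha$, and put $Q=\alpha/\alpha'$. Let $i$ be the number of levels $j\in\{1,\dots,H\}$ with $2^{-j-2}>\alpha$. By \eqref{eq:sep}, the leaves occurring in $A$ share their ancestor at level $i$. If $i<H$, then $2^{-i}\le8\alpha$.

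Let $k$ be the least integer in $[i,H]$ with $2^{-k}\le\alpha'/4$, or $H$ if there is none. Then $2^{k-i}\le64Q$. Group the leaves by their ancestor at level $k$. Within a group, the vectors $\tau_\omega+u_\omega$ are at most $\alpha'/2$ apart. The number of groups is at most
\[
2\cdot2^{\mu_k-\mu_i}\le2(64QB_1)^{d/2},\qquad\text{where }B_1=2^{(\min\{k,j_0\}-i)_+}.
\]
The points $z$ occurring in $A$ form a set of diameter at most $\min\{17\alpha,R\}$. Split it into at most $B_2^{d/2}$ parts of diameter at most $\alpha'/2$. Here $B_2=1$ if $R\le\alpha'/2$, and $B_2=2a\min\{17\alpha,R\}/\alpha'$ otherwise.

We claim that $B_1B_2\le34aQ$. This is clear if either factor is $1$. Otherwise $i<j_0\le H$, and $B_1B_2\le2^{j_0-i}\cdot2aR/\alpha'\le16aQ$. Combining the two partitions gives
\[
N(A,\alpha')\le2(2176\,aQ^2)^{d/2}\le(aQ)^d,
\]
since $a=4096$ and $d\ge3$.
\end{proof}

This construction also yields the classical lower bound with an absolute constant:
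\begin{equation}\label{eq:stone}
\Risk_{E,d}(n,t)\ge cn^{-2/(2+d)}\qquad\text{if }D\ge C(d+\log n).
\end{equation}
To see this, take $S=\{0\}$, $u_\omega=0$ and $j_0=H$, with $H$ the least integer such that $2^{(d+2)H}\ge2n$. After scaling by $1/3$, we have at least $n4^{-H}$ points on which every function with values $1/2\pm2^{-H}/24$ is $1$-Lipschitz. Take $X$ uniform and $Y$ Bernoulli. Changing one sign changes the law of the sample by less than $1$ in Kullback--Leibler divergence. Assouad's lemma \cite{Tsy09} then gives risk at least $c4^{-H}$.

\subsection{Lower bound under Assouad dimension}
\begin{lemma}\label{lem:main}
Suppose the support of $w$ has diameter at most $1$ and Assouad dimension at most $d/2$, and that $\Dp(w)\le1/K$. Suppose a $1$-Lipschitz function $g$ is $\eps$-varying under $w$, with $0<\eps\le1$. If $D\ge C(d+\log n)$, then
\[
\Risk_{E,d}(n,t)\ge c\,\eps^2\min\{1,\,t^{-9}Kn^{-2/d}\}.
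\]
\end{lemma}
\begin{proof}
Put $K'=K/(16C_1t^9)$. If $K'<3/\eps$, the claim follows from \eqref{eq:stone}. Otherwise let $\Lambda=\log(4000n)$ and
\[
l=\min\{\lfloor\log K'\rfloor,\lceil2\Lambda/d\rceil\},\qquad j_0=\max\{0,\lceil\Lambda/d-l/2\rceil\},\qquad H=j_0+l.
\]
Then $\mu_H=dj_0+dl/2$ lies in $[\Lambda,\Lambda+d]$, and $dH\le2\mu_H$. So lemma \ref{lem:tags} applies and provides at least $2000n$ translates. Also $R=2^{-j_0}$ satisfies $R^2\ge c\min\{1,K'n^{-2/d}\}$.

Dilate $w$ and $g$ by $R$, and shift $g$ to take values in $[0,R]$ on the support $S$. Now $g$ is $1$-Lipschitz and $\eps R$-varying. Proposition \ref{prop:mask} gives a vector $U$ with
\[
\norm{U}\le R/(16K')\le\min\{2^{-H}/16,\ \eps R/34\}.
\]
By lemma \ref{lem:tags} with $u_\omega=0$, the function $z+\tau_\omega\mapsto g(z)/17$ is $1$-Lipschitz. Extend it to a $1$-Lipschitz function $f:E\to[0,1]$.

Let $I$ be a uniform leaf, independent of $Z$. Put $V=Z+\tau_I$, $G=g(Z)/17$ and $Y=f(V+U_I)$, so that $|Y-G|\le\eps R/34$. If $h$ has cost $t$, so does $x\mapsto17h(x+\tau_\omega)$ for each $\omega$. Hence the hypothesis of lemma \ref{lem:fresh} holds with $q=10^{-3}$ and accuracy $\eps R/17$. Some realization forces risk at least $c\eps^2R^2$, and every realization has Assouad dimension at most $d$. Dividing inputs and labels by $3$ restores diameter at most $1$.
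\end{proof}

It remains to find a varying function. We use randomly shifted distances, in the spirit of \cite{MPX13}.

\begin{lemma}\label{lem:vary}
Let $w$ be spread, with support of diameter $1$ and Assouad dimension at most $d$. Then some $1$-Lipschitz function is $(c/d)$-varying under $w$.
\end{lemma}
\begin{proof}
Take a $(1/100)$-net $y_1,\dots,y_m$ of the support, with $m\le(100a)^d$. Let $s=c/d$, let $G_i$ be independent standard Gumbel variables, and put
\[
g(x)=\max_i\big(sG_i-\norm{x-y_i}\big).
\]
This function is $1$-Lipschitz. At a point $z$ of the support, index $i$ attains the maximum with probability proportional to $e^{-\norm{z-y_i}/s}$. So the maximizer satisfies $\norm{z-y_i}\le1/32$, except with probability at most $me^{-(1/32-1/100)/s}\le0.1$.

If $\norm{z-z'}>1/16$, the maxima restricted to these nearby indices are independent for $z$ and $z'$. Each is a translate of $sG_1$, and so has density at most $1/(es)$. They differ by less than $s/4$ with probability below $0.2$. Hence $\Pr(|g(z)-g(z')|\ge s/4)\ge0.6$.

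Since $w$ is spread, some realization of $g$ has $\Pr(|g(Z)-g(Z')|\ge s/4)\ge0.6/8>2/30$. This realization is $(s/8)$-varying.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
By lemma \ref{lem:local} and scaling, there is a spread $w$ with support of diameter $1$ and Assouad dimension at most $d/2$, such that $\Dp(w)\le C/\kappa_E(d/2)$. Apply lemmas \ref{lem:vary} and \ref{lem:main}, and average the resulting bound with \eqref{eq:stone}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:equiv}]
Theorem \ref{thm:upper} shows that (c) implies (a), and (a) implies (b). Assume (b), and use it in dimension $2d$ with $\eps$ a small multiple of $d^{-2}$. Then $n\le d^{O(d)}$ and $t\le d^{O(1)}$. If $D\ge C(d+\log n)$, theorem \ref{thm:lower} forces $\kappa_E(d)\le t^9n^{1/d}\le d^{O(1)}$. Otherwise $\kappa_E(d)\le48\sqrt D\le d^{O(1)}$. This proves (c).

Finally, (c) and (d) are equivalent by proposition \ref{prop:price}(v). Take $d=\max\{3,\log m\}$ in one direction, and $K$ a sufficiently large fixed power of $d$ in the other.
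\end{proof}

\begin{proof}[Proof of corollary \ref{cor:dsquare}]
Let $w$ put mass $1/2$ at the origin and spread the rest evenly over the points $e_i/2$, $i\le D$. Its support has $D+1\le a^{d/2}$ points. The proof of proposition \ref{prop:price}(iii) shows that $\Dp(w)\le C2^{-\theta d}$. The norm is a $(1/4)$-varying function under $w$, so lemma \ref{lem:main} gives (a).

For (b), let $t=\lfloor\theta d^2/5\rfloor$ and $n=\lfloor2^{\theta d^2/4}\rfloor$. Consider least squares over hyperplane trees of depth at most $t$ with leaf values in $\{0,1/n,\dots,1\}$. On any $n$ points, these trees produce at most $(n+1)^{(D+2)2^t}$ vectors of predictions. By symmetrization, the expected excess risk of this learner exceeds that of the best such tree by at most $C(D2^t\log n/n)^{1/2}$. This tends to zero as $d$ grows.

By (a), there is therefore a distribution for which every tree of depth at most $t$ with constant leaves has excess risk at least $c$. Extend its regression function to a $1$-Lipschitz $f:E\to[0,1]$. For $\hat x$ as in (b), the predictor $f\circ\hat x$ is such a tree, and its excess risk is at most $\Ex\norm{\hat x(X)-X}^2$.

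The last sentence of the corollary follows from theorem \ref{thm:upper} and lemma \ref{lem:cv}.
\end{proof}

\subsection{Lower bound under covering dimension}
In $\ell_p$, an explicit perturbation gives the exact dependence on $t$. We hide a spike in Gaussian noise, as in \cite{ANPW13}, and handle adaptivity by the divergence argument of \cite{ACD13}.

\begin{proof}[Proof of the lower bound in theorem \ref{thm:cov}]
Constants here depend on $d$ and $p$. The assumptions imply $D\ge C(d+\log n)$, so \eqref{eq:stone} accounts for the first term of $\Gamma$. Put $\delta=n^{-1/d}$, and define $r$ by
\[
C_2\,r^{1+\theta d}\sqrt{t\log n}=\delta,
\]
with $C_2$ large. In particular $r\le1/3$. It suffices to prove that the risk is at least $cr^2$. If $r<4\delta$, this follows from \eqref{eq:stone}, so assume $r\ge4\delta$.

Let $m=2\lceil r^{-d}\rceil\le4r^{-d}\le n$ and $\sigma=4r\sqrt{t/m}$. Let $U$ have independent $N(0,\sigma^2)$ entries in its first $m$ coordinates, and zeros elsewhere. With probability at least $7/8$,
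\[
\norm{U}_p\le C\sigma m^{1/p}\sqrt{\log n}\le4Cr^{1+\theta d}\sqrt{t\log n}\le\delta.
\]

Fix a predictor $h$ of cost $t$, and reveal to it the exact value of every functional it consults. By Gram--Schmidt, we may assume that these functionals, restricted to $\R^m$, are orthonormal vectors $\psi_1,\psi_2,\dots$, each determined by the earlier values. Let $P_0$ and $P_i$ be the laws of the values when the input is $U$ and $re_i+U$, respectively. Given the past, the $k$th value is Gaussian with variance $\sigma^2$, and with mean $0$ or $r\psi_k(e_i)$. The chain rule gives
\[
\frac1m\sum_{i}\mathrm{KL}(P_0\,\|\,P_i)=\frac{r^2}{2\sigma^2m}\,\Ex_0\sum_k\sum_i\psi_k(e_i)^2\le\frac{r^2t}{2\sigma^2m}=\frac1{32}.
\]
By Pinsker's inequality, the average total variation distance is at most $1/8$.

Let $i$ be uniform, and put $V=re_i$ and $G=(r/2)\mathbf 1\{i\text{ is even}\}$. A prediction independent of $i$ misses $G$ by at least $r/4$ with probability at least $1/2$. So $h(V+U)$ does so with probability at least $3/8$. After replacing $U$ by $0$ whenever $\norm{U}_p>\delta$, this probability is still at least $1/4$.

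Apply lemma \ref{lem:fresh} with $q=1/4$, $Y=G$ and $I=(i,k)$, where $k$ is independent and uniform on $\lceil8n/m\rceil$ values. It gives risk at least $cr^2$ on a set $\X=\{re_i+U_{i,k}\}$ with at most $9n$ points.

It remains to check that this distribution belongs to the class. Points with different $i$ are at least $r-2\delta\ge r/2$ apart, so the labels are $1$-Lipschitz. The diameter is at most $3r\le1$. For $\alpha<2\delta$, we have $N(\X,\alpha)\le9n\le(a/\alpha)^d$. For $2\delta\le\alpha<3r$, we have $N(\X,\alpha)\le m\le(a/\alpha)^d$. Thus $\X$ has covering dimension at most $d$.
\end{proof}

\section{Final remarks}
The two assumptions in \cite{Kpo09a} do different jobs. The Assouad condition secures the exponent $2/(2+d)$ in every norm. A good linear map into $L_{1/2}$, which Euclidean space has, keeps the required sample size near $2^{O(d)}$ and makes covering dimension sufficient. When both are absent, a shallow tree can converge at a strictly slower polynomial rate than nearest neighbors.

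Our results have three limitations. First, for a general norm the dependence on the price is determined only polynomially, and the power $t^9$ is unlikely to be sharp. Second, cost counts linear measurements of the query and nothing else. The core trees of theorem \ref{thm:upper} have size $n^{O(1)}$, but we do not claim that their best splits can be found efficiently in every norm. For large $t$, the trees of theorem \ref{thm:cov} would have to be generated along the path of the query rather than stored.

Third, the lower bounds concern linear access to the query. The spikes in our $\ell_\infty$ examples are easily found by taking the largest coordinate. It is natural to ask whether every norm has an equally simple family of nonlinear splits that removes its price.

\end{document}
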